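\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newenvironment{algo}[3]{\par\medskip\noindent{\bf Algorithm} {\it #1}\\
{\bf Input:} #2\\ {\bf Output:} #3}{\par\medskip}

\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\fm}{\mathfrak m}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\np}[1]{\mathrm N(#1)}

\title{List decoding of low-rate toric codes\\ from their true minimum distance}
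\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decoders for toric codes usually depend on a special evaluation set or on a designed
distance. We give list decoders that work on every evaluation set, over every finite field,
with a radius governed by the true relative distance $1-\eta$. The first is deterministic,
runs in polynomial time and needs only a generator matrix. For every $m$-dimensional lattice
polytope with an interior lattice point, it decodes from relative agreement
$O_m(\eta^{1/(m+1)}\log(2/\eta))$. The same holds for codes given by distinct points of any
irreducible $m$-dimensional projective variety whose degree is at most a fixed multiple of
the dimension of the code. The second decoder is randomized and is given the polytope and
the points. For any fixed $\eps>0$, it decodes toric surface codes of rate $R$ in polynomial
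time from relative agreement $(1+\eps)\sqrt\eta+35R^{1/3}$. As the rate tends to zero, this
approaches the Johnson radius of the true distance, which cannot be exceeded in general.
Both bounds are non-trivial only when the rate is below a small constant.
\end{abstract}

\section{Introduction}

Fix a finite field $\F=\F_q$ and an $m$-dimensional lattice polytope $P\subseteq\R^m$, with
$m\ge1$. Write $\cL(P)$ for the $\F$-span of the Laurent monomials $X^a$ with
$a\in P\cap\Z^m$. A set $S=\{p_1,\dots,p_n\}\subseteq(\F^*)^m$ gives the \emph{toric code}
\[
\cC_P=\{(f(p_1),\dots,f(p_n)) : f\in\cL(P)\}.
\]
Our only assumption on $S$ is that evaluation is injective, so that $\cC_P$ has dimension
$k=|P\cap\Z^m|$. For this or any other linear code of length $n$ we let $d$ be the true
minimum distance, and put
\[
z=n-d,\qquad \eta=z/n .
\]
Thus $z$ is the largest number of zeros of a non-zero codeword. We consider the decoding
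problem in two forms.

\begin{problem}[Polynomial Reconstruction]\label{pb:poly}
Given $P$, $S$, a word $y\in\F^n$ and an integer $t$, find all $f\in\cL(P)$ with
$f(p_i)=y_i$ for at least $t$ indices $i$.
\end{problem}

\begin{problem}[Decoding from a Generator Matrix]\label{pb:blind}
Given only a generator matrix of a code $\cC\subseteq\F^n$, a word $y\in\F^n$ and an
integer $t$, find all codewords that agree with $y$ in at least $t$ positions.
\end{problem}

For Reed--Solomon codes, Guruswami and Sudan \cite{GS99}, improving on Sudan \cite{Sud97},
solved Problem~\ref{pb:poly} on every evaluation set for $t/n>\sqrt\eta$, that is, up to the
Johnson radius. Over prime fields and at constant rate one can now approach capacity
\cite{BCPZZ}, whereas in small characteristic the Johnson radius is sometimes the true limit
\cite{AGG}.

In several variables the known algorithms need more. The Johnson radius is reached for
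Reed--Muller codes on the whole affine space \cite{PW04}, and there are strong decoders for
product sets \cite{KK,GGR,GT} and for specially constructed puncturings \cite{GJX}. Other
decoders work with a designed distance, or with the distance of a larger code, as in
\cite{GM07,Han17}. Brazitikos, Garefalakis and Tzanaki \cite{BGT}, extending \cite{AS09},
treat an arbitrary polytope by interpolating over a dilate of the pyramid over $P$. For the
simplex on the full torus they decode from relative agreement $\eta^{1/(m+1)}$. In general
their analysis needs a bound for the number of zeros in $S$ of polynomials supported in a
large dilate of $P$, which they obtain from a box inside $S$ or from the ambient torus.
The distance of $\cC_P$ gives no such bound: a code with excellent distance may have all its
points on a hypersurface with Newton polytope $2P$. As for Problem~\ref{pb:blind},
Couvreur, M\'arquez-Corbella and Pellikaan \cite{CMP} decode codes from curves up to half
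the designed distance, for a wide range of parameters. We know of no comparable result for
varieties of higher dimension.

In this work we show that a large true distance is by itself enough for efficient decoding.
There are two main results.

The first is Theorem~\ref{thm:main1}, which solves Problem~\ref{pb:blind} deterministically
in $O(kn^6)$ field operations. If $m!\vol(P)\le\Lambda k$, it succeeds from relative
agreement
\[
O\bigl((\Lambda\eta)^{1/(m+1)}\log(2/\eta)\bigr).
\]
The constant $\Lambda$ can be taken to depend only on $m$ for Reed--Muller codes, for boxes,
for all polygons and for all polytopes with an interior lattice point. For normal polytopes
the logarithm can be replaced by $m\log(2m)$. So the agreement obtained in \cite{BGT} for
the simplex on the full torus suffices on every evaluation set, up to a factor depending on
$m$. Once $\eta$ is below a constant depending on $m$ and $\Lambda$, the code is decoded up
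to half its true distance. The bound with the logarithm holds equally for codes given by
distinct points of any irreducible $m$-dimensional variety of degree at most $\Lambda k$,
and the algorithm is not told the variety.

The second is Theorem~\ref{thm:main2}. For $m=2$ and fixed $\eps>0$, it solves
Problem~\ref{pb:poly} in randomized polynomial time, for every polygon and every $S$,
whenever
\[
t\ \ge\ (1+\eps)\sqrt{n(n-d)}+35\,(kn^2)^{1/3}.
\]
Here $\eta$ need not be small, but the rate must be. On the full torus the second term is
negligible against the first as $\eta\to0$. The factor $1+\eps$ cannot be replaced by
$1-\eps$.

The constants are not optimized, and we do not improve on \cite{GS99,BCPZZ,PW04,GGR} for the
special codes treated there. Section~\ref{sec:prelim} collects three geometric estimates.
Section~\ref{sec:basic} presents the basic method, which uses nothing but linear algebra on
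componentwise products. Section~\ref{sec:improved} uses its output to turn the
two-dimensional problem into a system of congruences, which is then decoded along a rational
curve chosen by linear programming.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Codes and varieties}
Varieties are taken over the algebraic closure of $\F$. Let $U$ be an irreducible projective
variety of dimension $r$, and let $\rk U$ be the dimension of the vector space spanned by its
affine cone. We use two classical facts.
\begin{itemize}
\item[(F1)] We have $\rk U\le\deg U+r$ (see \cite{EH87}). Applied to a Veronese image, this
shows that the forms of degree $j$ restrict on $U$ to a space of dimension at most
$j^r\deg U+r$.
\item[(F2)] (B\'ezout) If a form of degree $D$ does not vanish on $U$, then the components of
its zero set in $U$ have dimension $r-1$, and their degrees sum to at most $D\deg U$.
\end{itemize}

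Let $\cC\subseteq\F^n$ be a code of dimension $k\ge2$ whose generator matrix has non-zero
columns $x_1,\dots,x_n\in\F^k$. We identify codewords with linear forms on $\F^k$. We say
that $\cC$ has \emph{type $(m,v)$} if the points $[x_i]\in\PP^{k-1}$ lie on an irreducible
variety $\cX$ of dimension $m$, and no point occurs among them more than $v/\deg\cX$ times.
Then $m\ge1$, $\deg\cX\le v$ and $m+1\le k\le v+m$. Every hyperplane contains at most $z$
columns. This is true even if it is not defined over $\F$, since those columns have rank less
than $k$.

The code $\cC_P$ has type $(m,m!\vol(P))$. Indeed, let $\iota$ be the index of the lattice
generated by the differences of the points of $P\cap\Z^m$. The map
$p\mapsto[p^a]_{a\in P\cap\Z^m}$ is at most $\iota$-to-one on the torus, and the closure of
its image has degree $m!\vol(P)/\iota$ \cite[Ch.~4]{Stu96}. Likewise, evaluating the sections
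of a very ample line bundle $L$ injectively at distinct rational points of an irreducible
$m$-fold gives a code of type $(m,L^m)$.

We need a B\'ezout bound that holds simultaneously for a whole chain of varieties.

\begin{prop}\label{prop:chain}
Let $\cX$ be irreducible of dimension $m$, and let $Z_1\supseteq Z_2\supseteq\cdots$ be closed
subsets, each cut out in $\cX$ by forms of degree $D$. The $r$-dimensional varieties that are
irreducible components of at least one $Z_s$ have total degree at most $D^{m-r}\deg\cX$.
\end{prop}

\begin{proof}
We build a tree of irreducible varieties with root $\cX$. A node contained in every $Z_s$ is
a leaf. For any other node $U$, let $s(U)$ be the first index with $U\not\subseteq Z_{s(U)}$.
Choose a form of degree $D$ that vanishes on $Z_{s(U)}$ but not on $U$, and let the children
of $U$ be the components of its zero set in $U$. By (F2), the nodes of dimension $r$ have
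total degree at most $D^{m-r}\deg\cX$.

Let $U'$ be a component of $Z_s$, and let $U$ be a deepest node containing $U'$. If
$U\not\subseteq Z_s$, then $s(U)\le s$, so $U'\subseteq Z_{s(U)}$ and $U'$ lies in a child of
$U$, a contradiction. Hence $U'\subseteq U\subseteq Z_s$, and $U'=U$ is a node.
\end{proof}

\paragraph{Schur powers and pyramids}
Vectors are multiplied componentwise, and the product of two subspaces is the span of the
products of their elements. Given $\cC$ and $y$, put $W=\cC+\F y$. For a non-empty set
$T\subseteq\{1,\dots,n\}$, let $W_T\subseteq\F^T$ be the restriction of $W$ and let $W_T^j$ be
its $j$-th power, where $W_T^0$ is spanned by the all-one vector. Set
\[
\rho_j(T)=\dim W_T^j,\qquad
\theta_\lambda(T)=\min_{1\le j\le\lambda}\Bigl(1-\frac{\rho_{j-1}(T)}{\rho_j(T)}\Bigr).
\]
These numbers do not change when the field is extended. Since $1-x\le\ln(1/x)$,
\begin{equation}\label{eq:theta}
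\theta_\lambda(T)\le\frac1{\lambda-j_0}\ln\frac{\rho_\lambda(T)}{\rho_{j_0}(T)}
\qquad(0\le j_0<\lambda).
\end{equation}
Recall that $P$ is \emph{normal} if, for all $j \ge 1$, every lattice point of $jP$ is a sum of
$j$ lattice points of $P$. All lattice polygons are normal \cite{BGTr}.

\begin{prop}\label{prop:growth}
The following hold for every $y\in\F^n$.
\begin{itemize}
\item[(a)] If $\cC$ has type $(m,v)$, $|T|>z$ and $\lambda\ge2$, then
$\theta_\lambda(T)\le\ln(1+v\lambda^{m+1}/k)/(\lambda-1)$.
\item[(b)] If $\cC=\cC_P$ with $P$ normal, $T\neq\emptyset$ and $\lambda$ is a positive
multiple of $2m+4$, then $\theta_\lambda(T)\le2(m+1)\ln(2m+5)/\lambda$.
\end{itemize}
\end{prop}

\begin{proof}
(a) The points $[x_i:y_i]\in\PP^k$ lie on the cone over $\cX$, which has dimension $m+1$ and
degree at most $v$. By (F1), $\rho_\lambda(T)\le v\lambda^{m+1}+m+1\le v\lambda^{m+1}+k$.
Since $|T|>z$, we have $\rho_1(T)\ge k$. Apply \eqref{eq:theta} with $j_0=1$.

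(b) Extending the field and adding a codeword to $y$, we may assume that $y$ has no zero
coordinate. Let $\Pi\subseteq\R^{m+1}$ be the convex hull of $P\times\{0\}$ and
$(0,\dots,0,1)$. By normality, $W_T^j$ is spanned by the evaluations at the points
$(p_i,y_i)$, $i\in T$, of the monomials with exponents in $j\Pi\cap\Z^{m+1}$.

Choose vertices $u_0,\dots,u_{m+1}$ of $\Pi$ that span a simplex of maximal volume, and let
$b$ be their sum. By maximality, the barycentric coordinates $t_0,\dots,t_{m+1}$ of any
$x\in\Pi$ are at most $1$. Hence $b-x=\sum_l(1-t_l)u_l\in(m+1)\Pi$, and so
\[
\Pi-\Pi\subseteq(m+2)\Pi-b .
\]
We now use Ruzsa's covering argument. Put $\ell=\lambda/(2m+4)$, and take a maximal set
$\Omega\subseteq\lambda\Pi\cap\Z^{m+1}$ for which the sets $a+\ell\Pi$, $a\in\Omega$, are
disjoint. They lie in $(\lambda+\ell)\Pi$, so comparing volumes gives
$|\Omega|\le(2m+5)^{m+1}$. By maximality, each lattice point of $\lambda\Pi$ lies in
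\[
a+\ell(\Pi-\Pi)\subseteq(a-\ell b)+\tfrac\lambda2\Pi
\]
for some $a\in\Omega$. Thus $W_T^\lambda$ lies in a sum of $|\Omega|$ monomial multiples of
$W_T^{\lambda/2}$. Apply \eqref{eq:theta} with $j_0=\lambda/2$.
\end{proof}

\paragraph{Minkowski sums and Newton polygons}
We write $\np g$ for the Newton polytope of a Laurent polynomial $g$, so that
$\np{gh}=\np g+\np h$. The support function $\sigma_N(\nu)=\max_{a\in N}\langle a,\nu\rangle$
is additive under Minkowski sums. The next statement rounds a fractional Minkowski sum to an
integral one.

\begin{prop}\label{prop:round}
Let $P$ be a lattice polygon, and let $N_1,\dots,N_s\subseteq\R^2$ be lattice polytopes of
positive dimension, with weights $w_l\in[0,w]$. Suppose that $x\in[0,1]^s$ and that a translate
of $N=\sum x_lN_l$ lies in $P$. Then for every $0<\eps<1$ there is a set $I$ such that a
lattice translate of $\sum_{l\in I}N_l$ lies in $P$ and
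\[
\sum_{l\in I}w_l\ge(1-\eps)\sum_l x_lw_l-45w/\eps .
\]
\end{prop}

\begin{proof}
We may assume that $x_l>0$ and $0\in N_l$ for all $l$. Suppose first that $\dim N=2$. By
John's theorem there is a Euclidean structure in which $N$ contains a disc of radius $1$ and
lies in a disc of radius $2$. Let $r_l$ be the diameter of $N_l$. The perimeter is additive
under Minkowski sums and is at least twice the diameter, so $\sum x_lr_l\le2\pi$.

Take $K=\lceil40/\eps\rceil$ equally spaced unit vectors $\nu_1,\dots,\nu_K$. Consider the
polytope of all $x'\in[0,1]^s$ at which the $K+2$ linear functions
\[
\sum_l x'_lw_l,\qquad \sum_l x'_lr_l,\qquad \sum_l x'_l\sigma_{N_l}(\nu_j)\quad(1\le j\le K)
\]
take the same values as at $(1-\eps)x$. A vertex $x'$ of it has at most $K+2$ non-integral
coordinates. Put $N'=\sum x'_lN_l$. The function $\sigma_{N'}-(1-\eps)\sigma_N$ is
$4\pi$-Lipschitz and vanishes at each $\nu_j$, so it is at most $4\pi^2/K\le\eps$ on the unit
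circle. As $\eps N$ contains a disc of radius $\eps$, a translate of $N'$ lies in $N$. If
instead $\dim N\le1$, all $N_l$ are parallel segments. We then fix only the total weight and the
total length, and obtain the same conclusion with at most two non-integral coordinates.

Let $I_0=\{l:x'_l=1\}$. Then $a+\sum_{l\in I_0}N_l\subseteq P$ for some $a\in\R^2$. We make $a$
integral by deleting at most two indices. If $|I_0|\le1$, take $I=\emptyset$. If two of the
summands, $N_l$ and $N_{l'}$, contain non-parallel lattice segments, then $a+N_l+N_{l'}$
contains a translate of a lattice parallelogram, and hence a lattice point. We replace $a$ by
this point and delete $l$ and $l'$. In the remaining case the sum is a lattice segment. Some
longest chord of $P$ in its direction has an endpoint at a vertex of $P$, so we can take $I=I_0$.
In all, we have lost at most $(K+4)w\le45w/\eps$ from $(1-\eps)\sum x_lw_l$.
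\end{proof}

\section{Basic Method}\label{sec:basic}

We are given a generator matrix of $\cC$ and a word $y$, and we put $W=\cC+\F y$. In the toric
case with $P$ normal, $W^j$ is the evaluation of the interpolation space of \cite{BGT}. We
depart from that method in two ways. Instead of increasing $j$ until an interpolation
polynomial exists, we keep $j$ small and repeatedly delete information sets of $W^j$. Instead
of factoring, we make a linear computation at each deleted position, modelled on Nakayama's
lemma. Computing with products of subspaces in place of functions follows the spirit of
\cite{CMP}, and the analysis uses bounded-degree Zariski closures, as studied by Nie and Wang
\cite{NW15}.

Let $j\ge1$ and $i\in T$. Put $\fm_i=\{w\in W_T:w_i=0\}$ and choose $u\in\cC$ with $u_i\ne0$.
We use the same letter for a word and for its restriction to $T$, so that
$W_T=\F u\oplus\fm_i$. The subspaces $V\subseteq W_T^j$ that satisfy
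\begin{equation}\label{eq:nak}
uV\subseteq\fm_iV
\end{equation}
are closed under sums, so there is a largest one, which we call $V_i$. To compute it, start
from $V=W_T^j$ and replace $V$ by $\{h\in V:uh\in\fm_iV\}$ until nothing changes. Define
\begin{equation}\label{eq:Ai}
\cA_i=\{c\in\cC:\ (y-c)\,W_T^{j-1}\subseteq V_i\}.
\end{equation}
This is the solution set of a linear system, so it is empty or an affine subspace of $\cC$.

\begin{algo}{Basic Method}
{A generator matrix of $\cC$, a word $y\in\F^n$, an integer $2\le\lambda\le n$.}
{Sets $\cA_1,\dots,\cA_n$ and a list of at most $n$ codewords.}
\begin{enumerate}
\item Set $T=\{1,\dots,n\}$. While $T\neq\emptyset$, perform the following \emph{round}.
\begin{enumerate}
\item Choose $j\le\lambda$ attaining the minimum in $\theta_\lambda(T)$, and an information set
$B\subseteq T$ of the code $W_T^j$.
\item For each $i\in B$, compute $V_i$ and $\cA_i$.
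\item Replace $T$ by $T\setminus B$.
\end{enumerate}
\item List every $c$ such that $\cA_i=\{c\}$ for some $i$.
\end{enumerate}
\end{algo}

Each index is treated in exactly one round. For the analysis, fix $c\in\cC$ and let
$A=\{i:c_i=y_i\}$. We first show that $c$ is rarely missed.

\begin{lemma}\label{lem:complete}
In a round with data $T,j,B$, at most $\theta_\lambda(T)|B|$ indices $i\in A\cap B$ have
$c\notin\cA_i$.
\end{lemma}

\begin{proof}
Let $e=y-c\in W_T$, whose support is $E=T\setminus A$. Let $A'$ be the set of $i\in A\cap T$
such that every element of $W_T^j$ vanishing on $E$ also vanishes at $i$.

Suppose that $i\in(A\cap B)\setminus A'$, and take $h\in W_T^j$ with $h|_E=0$ and $h_i\neq0$.
Since $W_T^j=\F u^j+\fm_iW_T^{j-1}$, we may scale $h$ so that $h=u^j-h'$ with
$h'\in\fm_iW_T^{j-1}$. From $eh=0$ we get $eu^j=eh'$. Hence $V=eW_T^{j-1}$ satisfies
\[
uV\subseteq eW_T^j=\F eu^j+\fm_iV=\fm_iV .
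\]
So $V\subseteq V_i$, which means that $c\in\cA_i$.

It remains to bound $|A'\cap B|$. Extending the field changes neither $A'$ nor the fact that
$B$ is an information set, so we may assume that some $u'\in W_T$ has no zero coordinate. Let
$K$ be the space of elements of $W_T^{j-1}$ that vanish on $E$. The space $eW_T^{j-1}$ has
dimension $\rho_{j-1}(T)-\dim K$ and is supported on $E$. The space $u'K$ has dimension
$\dim K$ and vanishes on $E$, hence also on $A'$. Their sum is therefore direct, and it is a
subspace of $W_T^j$ of dimension $\rho_{j-1}(T)$ that vanishes on $A'$. On the other hand, the
elements of $W_T^j$ vanishing on $A'\cap B$ form a space of dimension $\rho_j(T)-|A'\cap B|$.
Since $|B|=\rho_j(T)$, we obtain
\[
|A'\cap B|\le\rho_j(T)-\rho_{j-1}(T)=\theta_\lambda(T)|B|. \qedhere
\]
\end{proof}

Next we bound $\cA_i$ from above. Suppose that $\cC$ has type $(m,v)$, with variety $\cX$. Let
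$Z(T)$ be the common zero set in $\cX$ of all forms of degree $\lambda+1$ that vanish at $x_l$
for every $l\in A\cap T$. A form of smaller degree that vanishes at these points also vanishes
on $Z(T)$.

\begin{lemma}\label{lem:sound}
In a round with data $T,j,B$, let $i\in A\cap B$ be such that $c\in\cA_i$, and let $U$ be an
irreducible component of $Z(T)$ through $[x_i]$. Then the linear form $c-c'$ vanishes on $U$
for every $c'\in\cA_i$.
\end{lemma}

\begin{proof}
Let $\mathcal O$ be the local ring of $U$ at $[x_i]$, with maximal ideal $\mathfrak n$. Since
$y=c$ on $A$, every $h\in W_T^l$ agrees on $A\cap T$ with the evaluation of a form $H$ of degree
$l$. For $l\le\lambda+1$ the restriction of $H$ to $U$ depends only on $h$. We thus have linear
maps
\[
\pi_l:W_T^l\to\mathcal O,\qquad \pi_l(h)=H/u^l .
\]
They satisfy $\pi_{j+1}(wh)=\pi_1(w)\pi_j(h)$, $\pi_1(u)=1$ and
$\pi_1(\fm_i)\subseteq\mathfrak n$. By \eqref{eq:nak}, the ideal $J$ generated by $\pi_j(V_i)$
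satisfies $J\subseteq\mathfrak nJ$, so $J=0$ by Nakayama's lemma. By \eqref{eq:Ai} we have
$(c-c')u^{j-1}\in V_i$. Therefore $(c-c')/u=0$ in $\mathcal O$, and as $U$ is irreducible,
$c-c'$ vanishes on $U$.
\end{proof}

\begin{theorem}\label{thm:basic}
Let $\cC$ have type $(m,v)$, let $2\le\lambda\le n$, and put $D=\lambda+1$. Assume that
$\theta_\lambda(T)\le\theta$ whenever $|T|>z$. Then the Basic Method lists every codeword that
agrees with $y$ in more than
\begin{equation}\label{eq:basic}
\theta n+vD^m+8vD^{m-1}\frac zk+2z
\end{equation}
positions. It uses $O(kn^5)$ operations in $\F$.
\end{theorem}

\begin{proof}
Suppose that $c$ is not listed. We show that $|A|$ is at most \eqref{eq:basic}. The rounds with
$|T|\le z$ treat at most $z$ indices in all. So by Lemma~\ref{lem:complete}, at most
$\theta n+z$ indices $i\in A$ have $c\notin\cA_i$.

For every other $i\in A$, the set $\cA_i$ contains $c$ and some $c'\ne c$. By
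Lemma~\ref{lem:sound}, the point $[x_i]$ lies on a component $U$ of one of the sets $Z(T)$,
with $\rk U\le k-1$. Let $\mathcal U$ be the set of components that arise in this way. The sets
$Z(T)$ decrease from round to round. By Proposition~\ref{prop:chain}, the members of
$\mathcal U$ of dimension $r$ have total degree at most $D^{m-r}\deg\cX$.

The members of dimension $0$ account for at most $vD^m$ indices. By (F1), the ranks of the
others sum to at most
\[
\sum_{r\ge1}(r+1)vD^{m-r}\le vD^{m-1}\sum_{r\ge1}(r+1)3^{1-r}\le4vD^{m-1}.
\]
Put each of these members in a group of its own, and merge two groups whenever the ranks in
them sum to at most $k-1$. At the end, at most one group has rank sum less than $k/2$, so there
are at most $1+8vD^{m-1}/k$ groups. Each group lies in a hyperplane and therefore accounts for
at most $z$ indices. Adding the three contributions gives \eqref{eq:basic}.

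A product of a subspace of $W_T$ with a subspace of $\F^T$ is computed in $O(kn^3)$ operations.
The powers of $W$ are computed once, and the ranks of their restrictions cost $O(\lambda n^3)$
per round. Each $V_i$ takes at most $n+1$ iterations of cost $O(kn^3)$, and \eqref{eq:Ai} is
then solved in $O(kn^3)$ operations. The total is $O(kn^5)$.
\end{proof}

We now choose $\lambda$. As all values can be tried, the decoder need not know $m$, $v$ or $d$.

\begin{theorem}\label{thm:main1}
Let $\cC$ be a code of type $(m,v)$, dimension $k$ and relative distance $1-\eta$, and let
\[
\alpha\ \ge\ \max\Bigl\{\Bigl(\frac vn\Bigr)^{\frac1{m+1}},\
\Bigl(\frac{\eta v}k\Bigr)^{\frac1m}\Bigr\}.
\]
Running the Basic Method for $\lambda=2,\dots,n$ solves Problem~\ref{pb:blind}
deterministically, in $O(kn^6)$ operations in $\F$, for every
\[
t>\Bigl(13+2\ln\Bigl(1+\frac v{k\alpha^{m+1}}\Bigr)\Bigr)\alpha n .
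\]
If $\cC=\cC_P$ with $P$ normal and $v=m!\vol(P)$, it also does so for every
\[
t>\bigl(13+4(m+1)\ln(2m+5)\bigr)\alpha n .
\]
\end{theorem}

\begin{proof}
We may assume that $t\le n$, so that $\alpha<1/13$. Note that $1/\alpha\le n$. Since
$k\le v+m\le(m+1)v$, we have $\eta\le\alpha^mk/v\le(m+1)\alpha^m\le2\alpha$. If
$D\le1/\alpha$, the last three terms of \eqref{eq:basic} are therefore at most $\alpha n$,
$8\alpha n$ and $4\alpha n$.

For the first claim take $D=\lfloor1/\alpha\rfloor$. Then $\lambda-1\ge1/(2\alpha)$, and
Proposition~\ref{prop:growth}(a) bounds $\theta$ as required. For the second claim, $t\le n$
gives $1/\alpha\ge4m+10$. Let $\lambda$ be the largest multiple of $2m+4$ with
$\lambda+1\le1/\alpha$. Then $\lambda\ge1/(2\alpha)$, and we apply
Proposition~\ref{prop:growth}(b). Listed codewords with fewer than $t$ agreements are discarded.
\end{proof}

\begin{coro}\label{coro:distance}
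Let $\cC$ have type $(m,v)$ with $v\le\Lambda k$. Then Problem~\ref{pb:blind} is solved in
$O(kn^6)$ operations whenever
\[
\frac tn>\Bigl(13+2\ln\Bigl(1+\frac1{2\eta}\Bigr)\Bigr)(2\Lambda\eta)^{\frac1{m+1}} .
\]
For $\cC_P$ with $P$ normal and $m!\vol(P)\le\Lambda k$, the first factor may be replaced by
$13+4(m+1)\ln(2m+5)$. In particular, if $\eta$ is smaller than a positive constant that depends
only on $m$ and $\Lambda$, then $\lfloor(d-1)/2\rfloor$ errors can be corrected in polynomial
time from a generator matrix.
\end{coro}

\begin{proof}
The Singleton bound gives $z\ge k-1\ge k/2$, so $v/n\le2\Lambda\eta$. We may assume that
$2\Lambda\eta\le1$, and then $\alpha=(2\Lambda\eta)^{1/(m+1)}$ is admissible in
Theorem~\ref{thm:main1}. For small $\eta$ the threshold is below $n/2$, and it suffices to
return the listed codeword nearest to $y$.
\end{proof}

\paragraph{Examples.}
Dilates of the standard simplex and boxes are normal, and satisfy $m!\vol(P)\le m!\,k$. So every
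puncturing of an $m$-variate Reed--Muller code on which evaluation is injective is list
decodable from relative agreement $O_m(\eta^{1/(m+1)})$. Points with zero coordinates are
allowed here: a translation over an extension field removes them and changes none of the
dimensions in the analysis. For polygons, Pick's formula gives $\Lambda=2$. Finally, Pikhurko
\cite{Pik01} proved that a lattice polytope with $k_0\ge1$ interior lattice points has volume at
most $c_mk_0$, where $c_m$ depends only on $m$. Hence Corollary~\ref{coro:distance} applies to
all such polytopes, with $\Lambda=m!\,c_m$.

\section{Improved Method}\label{sec:improved}

From now on $m=2$, so that $2\vol(P)\le2k$. Theorem~\ref{thm:main1} gives relative agreement
$O(\sqrt\eta+(k/n)^{1/3})$. We now bring the constant in front of $\sqrt\eta$ down to $1+\eps$,
using the sets $\cA_i$ that have more than one element. By Lemma~\ref{lem:sound}, such a set
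usually determines the message along a curve through $p_i$, and so gives a congruence. We use
freely that greatest common divisors and factorizations of bivariate polynomials over finite
fields can be computed in expected polynomial time \cite{vzGK}.

A \emph{system for $P$} is a list of congruences $f\equiv f_i\pmod{g_i}$ in
$\F[X_1^{\pm1},X_2^{\pm1}]$, where $f_i\in\cL(P)$ and $g_i$ is an irreducible divisor of some
non-zero element of $\cL(P)$. Repetitions are allowed, and associated moduli are identified. The
\emph{weight} $w_g$ is the number of congruences with modulus $g$. Let $z^*$ be the value of the
linear program
\begin{equation}\label{eq:LP}
\max\Bigl\{\sum_gw_gx_g\ :\ 0\le x_g\le1,\ \ a\in\R^2,\ \
\langle a,\nu\rangle+\sum_gx_g\sigma_{\np g}(\nu)\le\sigma_P(\nu)\text{ for all }\nu\Bigr\},
\end{equation}
where $\nu$ runs over the primitive outer normals to the edges of $P$. The constraints say that
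$a+\sum x_g\np g\subseteq P$.

A dual solution of \eqref{eq:LP} describes a curve in the toric surface, by a construction that
appears in Payne \cite{Pay06}. On that curve we use weighted interpolation, as in
\cite{GS99,GSS,KV03}.

\begin{prop}\label{prop:LP}
Let $P$ be a lattice polygon with $k$ lattice points, let a system of at most $n$ congruences for
$P$ be given, and let $0<\tau\le1$. All $f\in\cL(P)$ that satisfy at least $\sqrt{z^*n}+\tau$ of
the congruences can be found in expected time polynomial in $n$, $k$, $1/\tau$ and the input
size.
\end{prop}

\begin{proof}
Call a quantity \emph{small} if it is bounded by a polynomial in $n$, $k$ and $1/\tau$. After an
affine unimodular change of exponents, $P$ contains the standard triangle. Its vertices then have
coordinates of absolute value at most $2\vol(P)\le2k$. Multiplying the moduli by monomials, we may
assume that $\np g\subseteq P$.

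\emph{Step 1: the degrees.} For numbers $\gamma_\nu\ge0$ with $\sum\gamma_\nu\nu=0$, put
\[
\delta_N=\sum_\nu\gamma_\nu\sigma_N(\nu),\qquad \delta_g=\delta_{\np g},\qquad
b=\sum_g\max\{0,w_g-\delta_g\}.
\]
The dual of \eqref{eq:LP} minimizes $\delta_P+b$, so we can compute $\gamma$ with
$\delta_P+b=z^*\le n$. The point $a_0=(1/3,1/3)$ is interior to $P$, so
$\sigma_P(\nu)-\langle a_0,\nu\rangle\ge1/3$ for each $\nu$. It follows that $\gamma_\nu\le3n$.

Enlarge the set of vectors $\nu$ so that it contains $(\pm1,0)$, $(0,\pm1)$ and
$\nu_0=(1,4k+1)$, giving new vectors the coefficient $0$. The function
$\langle\cdot,\nu_0\rangle$ is injective on $P\cap\Z^2$. For an integer $M\ge1$, set
$\Gamma_\nu=\lfloor M\gamma_\nu\rfloor+1$, and then increase the entries of $(\pm1,0)$ and
$(0,\pm1)$ just enough to have $\sum\Gamma_\nu\nu=0$. The differences
$|\Gamma_\nu-M\gamma_\nu|$ have a small bound that does not depend on $M$. We replace
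$\gamma_\nu$ by $\Gamma_\nu/M$. For a suitable small $M$, the new values satisfy
$\delta_P+b\le z^*+\tau^2/(4n)$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:CS}
b+\sqrt{\delta_P(n-b)}\le\sqrt{(b+\delta_P)n}\le\sqrt{z^*n}+\tau/2 .
\end{equation}
The numbers $M\delta_P$ and $M\delta_g$ are now small positive integers.

\emph{Step 2: the curve.} In an extension $\F'$ of $\F$, choose distinct elements $\omega_\nu$
and a point $\xi\in(\F'^*)^2$. Put $\phi_\nu(s)=(s-\omega_\nu)^{\Gamma_\nu}$. For a lattice
polytope $N$ and $h=\sum h_aX^a\in\cL(N)$, define
\[
h^N(s)=\sum_ah_a\xi^a\prod_\nu\phi_\nu(s)^{\sigma_N(\nu)-\langle a,\nu\rangle}\ \in\F'[s].
\]
Up to the factor $\prod\phi_\nu^{\sigma_N(\nu)}$, this is the value of $h$ at $\xi\cdot x(s)$,
where $x(s)=(\prod\phi_\nu^{-\nu_1},\prod\phi_\nu^{-\nu_2})$. Each product in the sum is monic of
degree $M\delta_N$. Write $\tilde f=f^P$ for $f\in\cL(P)$, and $\hat g=g^{\np g}$ for a modulus
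$g$. The linear map $f\mapsto\tilde f$ is injective, because the images of the monomials have
different orders at $\omega_{\nu_0}$. If $0\ne f=gh\in\cL(P)$, then
$\sigma_{\np g}+\sigma_{\np h}\le\sigma_P$, so $\tilde f$ is the product of $\hat g$, $h^{\np h}$
and non-negative powers of the $\phi_\nu$. Thus $g\mid f$ implies $\hat g\mid\tilde f$.

We choose $\xi$ so that each $\hat g$ has degree exactly $M\delta_g$, and so that the $\hat g$ are
pairwise coprime. The first condition is $g(\xi)\neq0$. For the second, note that
$\hat g(\omega_\nu)$ is a non-zero Laurent polynomial in $\xi$, since its terms correspond to those
of $g$ on a face of $\np g$. A common root $s_0$ of $\hat g$ and $\hat g'$ other than the
$\omega_\nu$ makes $\xi\cdot x(s_0)$ one of the finitely many common zeros of $g$ and $g'$ in the
torus. This confines $\xi$ to a set of dimension at most one. Hence the resultant of $\hat g$ and
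$\hat g'$ is a non-zero Laurent polynomial in $\xi$, of small degree. If $|\F'|$ exceeds a suitable
small bound, a random $\xi$ works with probability at least $1/2$, and this can be checked.

\emph{Step 3: interpolation.} For each modulus $g$, let $r$ run over representatives in $\cL(P)$ of
the residue classes that occur with $g$, and let $w_{g,r}$ count the corresponding congruences. Put
$\mu_{g,r}=w_{g,r}/\max\{w_g,\delta_g\}$. Then
\[
\delta_g\mu_{g,r}\ge w_{g,r}-\max\{0,w_g-\delta_g\},\qquad
\sum_{g,r}\delta_g\mu_{g,r}^2\le\sum_g\min\{w_g,\delta_g\}\le n-b .
\]
Let $\kappa=(\delta_P\sum_{g,r}\delta_g)^{1/2}$ and $M'=\lfloor4\kappa/\tau\rfloor+1$, and set
\[
e_{g,r}=\lceil M'\mu_{g,r}\rceil,\qquad
\Delta=M\Bigl(\delta_P\sum_{g,r}\delta_g\,e_{g,r}(e_{g,r}+1)\Bigr)^{1/2}.
\]
Since $e_{g,r}(e_{g,r}+1)\le(M'\mu_{g,r}+2)^2$, the triangle inequality gives
\begin{equation}\label{eq:Delta}
\Delta\le MM'\sqrt{\delta_P(n-b)}+2M\kappa<MM'\bigl(\sqrt{\delta_P(n-b)}+\tau/2\bigr).
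\end{equation}
The ideal $(\hat g,Y-\tilde r)^{e_{g,r}}$ has codimension $M\delta_g\binom{e_{g,r}+1}2$ in
$\F'[s,Y]$. These codimensions sum to $\Delta^2/(2M\delta_P)$, which is less than the number of
monomials $s^iY^j$ with $i+M\delta_Pj\le\Delta$. So we can compute a non-zero combination $Q$ of
these monomials that lies in all the ideals.

Suppose that $f$ satisfies $t\ge\sqrt{z^*n}+\tau$ congruences. Then $Q(s,\tilde f)$ has degree at
most $\Delta$, and it is divisible by the product of the $\hat g^{e_{g,r}}$ over the pairs with
$f\equiv r\pmod g$. This product has degree at least $MM'(t-b)$, which exceeds $\Delta$ by
\eqref{eq:CS} and \eqref{eq:Delta}. Hence $Q(s,\tilde f)=0$. We find $\tilde f$ by factoring $Q$,
and recover $f$ by linear algebra.
\end{proof}

By Proposition~\ref{prop:round}, $z^*$ cannot be much larger than $z$ if all the weights are small
compared with $z$. Moduli of large weight are dealt with by enumeration. Put $\beta=\eps^2/405$, and
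call $g$ \emph{heavy} if $w_g>\beta z$ and \emph{light} otherwise. We describe the algorithm for a
known $z$. When $z$ is not known, all values $1,\dots,n$ are tried.

\begin{algo}{Improved Method}
{A polygon $P$, a set $S$, a word $y$, a number $0<\eps\le1$, integers $t$ and $z$.}
{Those candidates recorded below that agree with $y$ in at least $t$ positions.}
\begin{enumerate}
\item Let $\alpha=(2k/n)^{1/3}$, and let $\lambda$ be the largest multiple of $8$ with
$\lambda+1\le1/\alpha$. Run the Basic Method and record its list. Regard the $\cA_i$ as subsets of
$\cL(P)$.
\item For each $i$ with $|\cA_i|>1$, compute the greatest common divisor of a basis of the vector
space $\cA_i-\cA_i$. If it has an irreducible factor $g_i$ with $g_i(p_i)=0$, choose one such factor
and some $f_i\in\cA_i$, and form the congruence $f\equiv f_i\pmod{g_i}$.
\item For each set $H$ of at most $\lceil1/\beta\rceil$ congruences that have distinct heavy moduli
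and a common solution $f_0\in\cL(P)$, record $f_0$ and do the following. Let $G$ be the product of the
moduli in $H$, and let
\[
P'=\conv\{a\in\Z^2:a+\np G\subseteq P\},
\]
so that the common solutions form the set $f_0+G\cL(P')$.
\begin{enumerate}
\item For each congruence with light modulus $g_i$ that has a solution $f_0+Gf_i'$ in this set, record
one such solution. If $g_i$ divides a non-zero element of $\cL(P')$, keep the congruence
$f'\equiv f'_i\pmod{g_i}$.
\item If some congruence is kept, then $\dim P'\ge1$. Let $P''=P'$ if $\dim P'=2$. Otherwise let $P''$
be a lattice triangle with base $P'$ and lattice height one. Apply Proposition~\ref{prop:LP} to $P''$
and the kept congruences, with $\tau=\eps/2$. Record $f_0+Gf'$ for each $f'\in\cL(P')$ that is found.
\end{enumerate}
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:main2}
Fix $0<\eps\le1$. Let $P$ be a lattice polygon, and let $S\subseteq(\F_q^*)^2$ be any set of $n$
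points on which evaluation is injective. Let $\cC_P$ have dimension $k$ and minimum distance $d$. The
Improved Method solves Problem~\ref{pb:poly}, in expected time polynomial in the input size, for every
\[
t\ \ge\ (1+\eps)\sqrt{n(n-d)}+35\,(kn^2)^{1/3}.
\]
The exponent in the running time depends only on $\eps$, and $d$ need not be known.
\end{theorem}

\begin{proof}
We may assume that $t\le n$. Then $1/\alpha\ge18$, and so $\lambda\ge1/(2\alpha)$. There are
$n^{O(1/\eps^2)}$ sets $H$, and all other steps take expected polynomial time. Suppose that
$f\in\cL(P)$ has an agreement set $A$ with $|A|\ge t$, and that $f$ is not recorded outside
step~3(b). We show that it is recorded there.

\emph{The congruences.} By Lemma~\ref{lem:complete} and Proposition~\ref{prop:growth}(b), at most
$12(\ln9)\alpha n$ indices $i\in A$ have $f\notin\cA_i$. Since $P$ contains a unimodular triangle, the
torus is an open subset of $\cX$ and the points $[x_i]$ are distinct. By
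Proposition~\ref{prop:chain}, at most $2k(\lambda+1)^2\le\alpha n$ of them are isolated points of some
$Z(T)$. As $(12\ln9+1)2^{1/3}<35$, at least
\[
t'=(1+\eps)\sqrt{zn}
\]
indices $i\in A$ remain. For each of them, $f\in\cA_i$ and $|\cA_i|>1$. By Lemma~\ref{lem:sound}, all
elements of $\cA_i-\cA_i$ vanish on a curve through $p_i$. Greatest common divisors do not change under
field extension, so theirs vanishes at $p_i$. Hence step~2 forms a congruence for $i$, and $f$
satisfies it. Moreover, $g_i(p_i)=0$ for every congruence formed, and therefore
\begin{equation}\label{eq:weight}
\sum_{g\mid h}w_g\le z\qquad\text{for every non-zero }h\in\cL(P).
\end{equation}

\emph{The heavy moduli.} By \eqref{eq:weight}, any $\lceil1/\beta\rceil$ congruences with distinct heavy
moduli have at most one common solution, and that solution is recorded. So the congruences satisfied by
$f$ involve fewer heavy moduli than this. Let $H$ consist of one congruence satisfied by $f$ for each of
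these moduli, and let $b_0=\sum_{g\mid G}w_g$. Write $f=f_0+Gf'$. As $f\ne f_0$, \eqref{eq:weight} gives
$b_0\le z<t'$.

A light modulus is coprime to $G$. If $f$ satisfied a light congruence that is not kept, it would be the
only solution of that congruence in $f_0+G\cL(P')$, and would have been recorded in step~3(a). So $f'$
satisfies at least $t'-b_0$ of the kept congruences, and there are at most $n-b_0$ of these.

\emph{The light moduli.} Let $z^*$ be the value of \eqref{eq:LP} for $P''$ and the kept congruences. Let
$I$ be a set of kept moduli such that a lattice translate of $\sum_{g\in I}\np g$ lies in $P''$. Then a
lattice translate also lies in $P'$. Indeed, if $P'$ is a segment, then all the $\np g$ are parallel to
it, and it is the longest chord of $P''$ in that direction. Hence a monomial multiple of
$G\prod_{g\in I}g$ belongs to $\cL(P)$, and $I$ has weight at most $z-b_0$ by \eqref{eq:weight}.
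Proposition~\ref{prop:round}, with $\eps/3$ in place of $\eps$ and $w=\beta z$, now gives
\[
(1-\eps/3)z^*\le z-b_0+135\beta z/\eps=(1+\eps/3)z-b_0 .
\]
It follows that $b_0+z^*\le(1+\eps)z$. By the Cauchy--Schwarz inequality, and since $zn\ge1$,
\[
b_0+\sqrt{z^*(n-b_0)}\le\sqrt{(b_0+z^*)n}\le(1+\eps/2)\sqrt{zn}\le t'-\eps/2 .
\]
So Proposition~\ref{prop:LP} finds $f'$, and $f$ is recorded.
\end{proof}

On the full torus the rate is controlled by the distance, and the bound involves $\eta$ alone.

\begin{coro}
Let $S=(\F_q^*)^2$, and let $P$ be a lattice polygon for which evaluation is injective. For fixed
$0<\eps\le1$, Problem~\ref{pb:poly} is solved in expected polynomial time whenever
\[
t/n\ge(1+\eps)\sqrt\eta+56\,\eta^{2/3}.
\]
\end{coro}

\begin{proof}
Let $\ell\ge1$ be the largest lattice length of a lattice segment in $P$. No two lattice points of $P$
are congruent modulo $\ell+1$, so $k\le(\ell+1)^2\le4\ell^2$. Injectivity forces $\ell\le q-2$, and a
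product of $\ell$ suitable binomials along the segment has $\ell(q-1)$ zeros. Hence
$\eta\ge\ell/(q-1)$ and $k/n\le4\eta^2$. Finally, $35\cdot4^{1/3}<56$.
\end{proof}

\begin{remark}
Even on the full torus, the true distance can give a better threshold than the footprint bound used in
\cite{BGT}. Let $P=\conv\{(0,0),(4\ell,2\ell),(2\ell,4\ell)\}$. Its lattice width is $4\ell$, so the
footprint estimate for $z$ is at least $4\ell(q-1)$ in every lattice coordinate system. On the other
hand, $P$ contains a segment of lattice length $3\ell$. The sum of the values of the support function at
$(1,1)$, $(1,-2)$ and $(-2,1)$ is $6\ell$ for $P$, and is at least $2$ for every lattice segment. So $P$
has Minkowski length $3\ell$, and by \cite{SS09} we have $z\le3\ell(q-1)+2\sqrt q$ once $q$ is large in
terms of $\ell$.
\end{remark}

\begin{remark}
The factor $1+\eps$ in Theorem~\ref{thm:main2} cannot be replaced by $1-\eps$. Fix a prime power $q_0$,
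and let $\eta_0$ be $q_0^{-2}$ or $(1-1/q_0)^2$. By \cite[Theorem~1.1]{AGG}, for $q=q_0^{4j}$ the
full-length Reed--Solomon code of rate $\eta_0$ has $q^{\Omega(\log q)}$ codewords that agree with a
single word on a fraction $\sqrt{\eta_0}-o(1)$ of the positions. Take $P=[0,\eta_0q-1]\times[0,1]$ and
$S=(\F_q^*)^2$, and regard these words as functions of $X_1$ only. Then $\eta\to\eta_0$ and $k/n\to0$,
while the list at relative agreement $\sqrt\eta-o(1)$ has superpolynomial size.
\end{remark}

\section{Conclusion}

We have shown that a code from an irreducible variety of fixed dimension, whose degree is at most a
fixed multiple of the dimension of the code, can be list decoded from a generator matrix as soon as its
true relative distance is close to one. For toric surface codes on arbitrary sets, with the polygon and
the points given, we reach the Johnson agreement of the true distance, up to a factor $1+\eps$ and an
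additive term of order $(k/n)^{1/3}$.

The results say nothing at high rate. We do not know whether the term $(k/n)^{1/3}$ can be lowered to
$(k/n)^{1/2}$, or whether the exponent $1/(m+1)$ can be improved for arbitrary sets. The variety enters
the basic method only through its analysis. It would be interesting to know whether slow growth of the
Schur powers of a code, together with large distance, already makes that method succeed.

\end{document}
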